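# Exact oracle inequalities with the optimal rest term for signals observed with Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed in continuous time with a square integrable Lévy noise of unknown law. For an arbitrary family of weighted least squares estimators, finite or not and convex or not, we construct a procedure satisfying an oracle inequality with leading coefficient one. The rest term is a local width of the family and does not depend on the signal or on the basis. Up to absolute constants, no estimator has a smaller rest term if the family is closed under multiplication by a scalar with saturation at one. This covers every collection of coordinate projections with a free shrinkage factor. For families that are also closed under thresholding, we obtain a necessary and sufficient condition for sharp oracle inequalities.

## 1 Introduction

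We study the recovery of a deterministic signal $S\in\mathbf L_2[0,1]$ from the trajectory
$$dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1, \tag{1.1}$$
where $\xi$ is a Lévy process whose law $Q$ is only known to belong to a class $\mathcal Q^*_\varepsilon$. An estimator is judged by its quadratic and robust risks
$$\mathcal R_Q(\hat S,S)=\mathbf E_{Q,S}\|\hat S-S\|^2,\qquad \mathcal R^*_\varepsilon(\hat S,S)=\sup_{Q\in\mathcal Q^*_\varepsilon}\mathcal R_Q(\hat S,S).$$

Beltaief, Chernoyarov and Pergamenchtchikov [3] select one member of a finite family $(\hat S_\lambda)_{\lambda\in\Lambda}$ of weighted least squares estimators. Their Theorem 5.1 has the form
$$\mathcal R_Q(\hat S_{\hat\lambda},S)\le\frac{1+3\delta}{1-3\delta}\min_{\lambda\in\Lambda}\mathcal R_Q(\hat S_\lambda,S)+\varepsilon^2\frac{\Psi}{\delta}. \tag{1.2}$$
The factor $\Psi$ grows linearly in $\iota=\operatorname{card}\Lambda$. It also involves a uniform bound for the basis, the fourth moment of the Lévy measure and the error of a variance estimator.

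More is known for Gaussian noise. Kneip [8] analysed selection among ordered smoothers, and Beran and Dümbgen [4] treated infinite weight families by uniform entropy. Leung and Barron [10], Dalalyan and Salmon [6] and Bellec [1] reached leading coefficient one with a rest term of order $\varepsilon^2\ln\iota$. Bellec and Yang [2] replaced $\iota$ by the number of ordered families needed to cover $\Lambda$. Ghosh et al. [7] gave localized upper bounds for the minimizer of Stein's risk estimate. The lower bounds of [1] and of Peng [15] concern specially constructed families. To our knowledge, this literature does not determine the rest term needed by a given non-convex family, such as a given collection of models.

We prove three results.

1. For every $\Lambda$, there is an oracle inequality with coefficient one and rest term $C\varepsilon^2\varrho_1^2\,\Gamma(\Lambda)$. Here $\varrho_1^2$ is the Brownian variance and $\Gamma$ is the local width (4.1). A penalized version holds too (Theorem 5.1). Since $\Gamma(\Lambda)\le6\ln\iota$, this improves (1.2). For weight families it contains, up to constants, the risk bounds quoted from [1, 2, 6, 10]. No procedure that selects or averages the $\hat S_\lambda$ satisfies it for all $\Lambda$ (Proposition 5.2).
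2. For each family closed under $\lambda\mapsto\min(a\lambda,1)$, $a\ge0$, this rest term has the optimal order among all estimators (Theorem 5.3). Such families may be sparse and far from convex.
3. If the family is also closed under thresholding, we bound the best rest term in an inequality of type (1.2) from both sides. This replaces the cardinality condition of [3] by a necessary and sufficient one (Theorem 5.4).

The procedure is defined by an elliptic equation, and we do not claim that it can be computed quickly. The constants are large. Observation of the whole trajectory is essential.

Section 2 lists the conditions, Section 3 removes the jumps and Section 4 constructs the procedure. The results are stated in Section 5. Section 6 contains the main analytical tool, and Sections 7 and 8 give the lower and upper bounds. The remaining proofs are in Section 9, and auxiliary lemmas are in the Appendix.

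## 2 Main conditions

The noise is
$$\xi_t=\varrho_1w_t+\varrho_2z_t,\qquad z_t=x*(\mu-\tilde\mu)_t .$$
Here $w$ is a Brownian motion and $\mu$ is an independent Poisson measure with compensator $\tilde\mu=dt\,\Pi(dx)$. The constants $\varrho_1\ne0$, $\varrho_2$ and the measure $\Pi$ are unknown. We assume only that $\int x^2\,\Pi(dx)=1$. Put
$$\varkappa_Q=\varrho_1^2+\varrho_2^2,\qquad \sigma=\varepsilon|\varrho_1|,\qquad \mathcal Q_\varepsilon^*=\{Q:\varkappa_Q\le\varsigma^*_\varepsilon\},\qquad \upsilon_\varepsilon=(\varepsilon^2\varsigma_\varepsilon^*)^{-1},$$
where $\varsigma^*_\varepsilon>0$ is arbitrary.

A weight family is a nonempty set $\Lambda\subset[0,1]^n$, with any $n\ge1$. We write $\#(\lambda)$ for the number of nonzero coordinates, and $|\Lambda|_*=\max_\Lambda\#(\lambda)$. Operations on vectors are coordinatewise and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants.

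Theorem 5.1 needs no condition on $\Lambda$. For optimality we use one of the following.

**(C1)** If $\lambda\in\Lambda$ and $a\ge0$, then $\min(a\lambda,1)\in\Lambda$.

**(C2)** If $\lambda\in\Lambda$ and $a,v\ge0$, then $\min(a(\lambda-v)_+,1)\in\Lambda$.

**Remark 2.1.** Condition (C2) implies (C1), and both are stable under unions and intersections. For any nonempty collection $\mathcal M$ of subsets of $\{1,\dots,n\}$, the following families satisfy (C2):

- the shrunken projections $\{s\mathbf 1_m:0\le s\le1,\ m\in\mathcal M\}$;
- all weights supported by some $m\in\mathcal M$;
- all weights whose level sets $\{j:\lambda_j>v\}$, $v\ge0$, lie in $\mathcal M\cup\{\emptyset\}$.

## 3 Transformation of the observations

Let $(\phi_j)_{j\ge0}$ be any orthonormal basis of $\mathbf L_2[0,1]$ with $\phi_0\equiv1$, and let $\theta_j=(S,\phi_j)$. In [3] the jumps above a threshold are deleted. We send that threshold to zero. This reduction to Gaussian noise is standard; compare Mariucci [12].

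**Proposition 3.1.** *There are measurable functionals $\hat\sigma$ and $(\hat\theta_j)_{j\ge1}$ of $y$, not depending on $Q$ or $S$, such that almost surely*
$$\hat\sigma=\sigma,\qquad\hat\theta_j=\theta_j+\sigma\eta_j,\qquad \eta_j=\operatorname{sign}(\varrho_1)\int_0^1\phi_j\,dw .$$

**Proof.** Let $y^{(k)}$ be $y$ minus its jumps of modulus greater than $1/k$. The compensator of the deleted jumps is linear in $t$. The remaining jump martingale is the tail of a series of independent centred terms with summable variances, so it tends to zero almost surely for each $t$. Hence, for all dyadic $t$,
$$\check y_t:=\lim_k\big(y^{(k)}_t-t\,y^{(k)}_1\big)=\int_0^t(S-\theta_0)\,ds+\varepsilon\varrho_1(w_t-tw_1).$$
The dyadic quadratic variation of $\check y$ is $\sigma^2$.

Let $\phi_j^{(k)}$ be the average of $\phi_j$ over the dyadic intervals of length $2^{-k}$. It has zero integral, so the finite sum $\int\phi_j^{(k)}d\check y$ equals $(S,\phi_j^{(k)})+\varepsilon\varrho_1\int\phi^{(k)}_jdw$. By martingale convergence it tends to $\theta_j+\sigma\eta_j$ almost surely. ∎

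Put $X=(\hat\theta_j/\sigma)_{1\le j\le n}$ and $\vartheta=(\theta_j/\sigma)_{1\le j\le n}$. Then $X$ is observable, and $X=\vartheta+\eta$ with $\eta\sim\mathcal N(0,I_n)$. The weighted least squares estimator is
$$\hat S_\lambda=y_1+\sum_{j=1}^n\lambda_j\hat\theta_j\phi_j ,$$
and its risk is
$$\mathcal R_Q(\hat S_\lambda,S)=\varepsilon^2\varkappa_Q+\sigma^2R(\lambda,\vartheta)+\sum_{j>n}\theta_j^2,\qquad R(\lambda,\vartheta)=|(1-\lambda)\vartheta|^2+|\lambda|^2. \tag{3.1}$$

## 4 Estimation procedure

Let $\zeta=(\zeta_1,\dots,\zeta_n)$, where the $1+\zeta_j$ are independent standard exponential variables. The *local width* of $\Lambda$ is
$$\Gamma(\Lambda)=\sup_{0<t\le1}\ \sup_{b\in[0,1]^n}\mathbf E\sup_{\lambda\in\Lambda}\big(t\langle\lambda-b,\zeta\rangle-t^2|\lambda-b|^2\big). \tag{4.1}$$
This is an offset complexity in the sense of Liang, Rakhlin and Sridharan [11], with one-sided exponential multipliers.

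A penalty $P:\Lambda\to[0,\infty)$ is *admissible* if, for all $0<t\le1$ and $b\in[0,1]^n$,
$$\mathbf E\sup_{\lambda\in\Lambda}\big(t\langle\lambda-b,\zeta\rangle-t^2|\lambda-b|^2-P(\lambda)\big)\le0. \tag{4.2}$$
Thus $\Gamma(\Lambda)$ is the smallest admissible constant. As $\mathbf E\zeta=0$, the term $\langle b,\zeta\rangle$ can be dropped from these expectations.

**Proposition 4.1.**

(i) *If $\Lambda=\bigcup_m\Lambda_m$ and $\sum_me^{-x_m}\le1$, then $P(\lambda)=6\inf\{\Gamma(\Lambda_m)+x_m:\lambda\in\Lambda_m\}$ is admissible. In particular, $\Gamma(\Lambda)\le6\ln\operatorname{card}\Lambda$.*

(ii) *If $\Lambda$ lies in an affine space of dimension $k$, then $\Gamma(\Lambda)\le k/4$.*

(iii) *If $\Lambda$ is totally ordered coordinatewise, then $\Gamma(\Lambda)\le C$.*

The proof is in Section 9. Now fix an admissible $P$, put $\mathbf l=3\cdot2^{18}$, and define
$$J(\lambda,x)=\sum_{j=1}^n\big((1-\lambda_j)^2x_j^2-2(1-\lambda_j)\big),\qquad V(x)=\inf_{\lambda\in\Lambda}\big(J(\lambda,x)+\mathbf lP(\lambda)\big).$$
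The function $J$ is Mallows' cost function: $n+\mathbf EJ(\lambda,X)=R(\lambda,\vartheta)$. We use the minimal value $V$ of the penalized cost, and not its minimizer. This function is locally Lipschitz, is at least $-2n$, and grows at most quadratically. Let
$$e_*=\inf\Big\{\int\big(4|\nabla f|^2+Vf^2\big)dx:\ f\in C_c^\infty(\mathbb R^n),\ \int f^2dx=1\Big\}.$$

The Allegretto–Piepenbrink theorem [17, Theorem C.8.1] states that, for such a potential, the equation
$$-4\Delta\psi+V\psi=e\,\psi \tag{4.3}$$
has a nonzero nonnegative solution on $\mathbb R^n$ if and only if $e\le e_*$. By Harnack's inequality and Schauder's estimates, the solution is positive and of class $C^2$. Fix a solution with $e=e_*$ and define
$$\hat S_*=y_1+\sum_{j=1}^n\big(\hat\theta_j+2\hat\sigma\,\partial_j\ln\psi(X)\big)\phi_j . \tag{4.4}$$

**Remark 4.1.** The function $\psi$ depends only on $\Lambda$ and $P$. A constant penalty does not affect it, so $\Gamma(\Lambda)$ need not be known. Estimators of the form (4.4) and their risk formula are due to Stein [18]. Principal eigenfunctions were used in minimax estimation by Bickel [5].

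## 5 Main results

### 5.1 Oracle inequalities

**Theorem 5.1.** *For every family $\Lambda$, every admissible $P$, and all $\varepsilon>0$, $Q$ and $S\in\mathbf L_2[0,1]$,*
$$\mathcal R_Q(\hat S_*,S)\le\inf_{\lambda\in\Lambda}\big(\mathcal R_Q(\hat S_\lambda,S)+\mathbf l\,\varepsilon^2\varrho_1^2\,P(\lambda)\big). \tag{5.1}$$
*In particular, for the constant penalty,*
$$\mathcal R^*_\varepsilon(\hat S_*,S)\le\inf_{\lambda\in\Lambda}\mathcal R^*_\varepsilon(\hat S_\lambda,S)+\mathbf l\,\Gamma(\Lambda)/\upsilon_\varepsilon . \tag{5.2}$$

**Remark 5.1.** The coefficient estimators of [3] are unbiased with variance at least $\sigma^2$. So (3.1) exceeds the risk of the corresponding estimator of [3] by at most $\varepsilon^2\varkappa_Q$, whatever weight the latter gives to $\phi_0$. Hence $\hat S_*$ satisfies (1.2), for the estimators of [3], with coefficient one and rest term $\varepsilon^2\varkappa_Q(1+6\mathbf l\ln\iota)$. No fourth moment, bound on the basis or smoothness of $S$ is needed.

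Selection, exponential weighting and $Q$-aggregation all return weights in the convex hull of $\Lambda$. None of them can give Theorem 5.1.

**Proposition 5.2.** *For even $n$ there is a convex $\Lambda$ with $\Gamma(\Lambda)\le1$ such that, for every $Q$ and every data-driven $\hat\lambda\in\Lambda$,*
$$\sup_S\big(\mathcal R_Q(\hat S_{\hat\lambda},S)-\inf_{\lambda\in\Lambda}\mathcal R_Q(\hat S_\lambda,S)\big)\ge\sigma^2n/4 .$$

### 5.2 Optimality of the rest term

The smallest possible rest term with leading coefficient $1+\delta$ is
$$\mathbf U_\delta(\Lambda)=\upsilon_\varepsilon\inf_{\hat S}\sup_{S\in\mathbf L_2[0,1]}\Big(\mathcal R^*_\varepsilon(\hat S,S)-(1+\delta)\inf_{\lambda\in\Lambda}\mathcal R^*_\varepsilon(\hat S_\lambda,S)\Big),$$
where $\hat S$ runs over all estimators.

**Theorem 5.3.** *Let $\Lambda$ satisfy (C1) and let $0\le\delta\le1/32$. For every $Q$ and every estimator $\hat S$,*
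$$\sup_S\Big(\mathcal R_Q(\hat S,S)-(1+\delta)\inf_{\lambda\in\Lambda}\mathcal R_Q(\hat S_\lambda,S)\Big)\ge\sigma^2\big(c\,\Gamma(\Lambda)-\delta|\Lambda|_*\big)-3\varepsilon^2\varkappa_Q. \tag{5.3}$$
*In particular,*
$$c\,\Gamma(\Lambda)-3\le\mathbf U_0(\Lambda)\le\mathbf l\,\Gamma(\Lambda). \tag{5.4}$$

**Remark 5.2.** Condition (C1) cannot be reduced to $a\le1$. For $\Lambda=[0,s]^n$, the constant weight $s$ shows that $\mathbf U_0\le ns^2$, whereas $\Gamma(\Lambda)\ge n(s/e-s^2)$. We do not determine $\mathbf U_0$ for every family.

To treat $\delta>0$, put
$$\Lambda_d=\{\lambda\in\Lambda:\#(\lambda)\le d\},\qquad\Gamma^*(x)=\max_{0\le d\le n}\big(\Gamma(\Lambda_d)-xd\big).$$

**Theorem 5.4.** *Let $\Lambda$ satisfy (C2). For $0<\delta\le1/32$,*
$$c\,\Gamma^*(C\delta)-3\le\mathbf U_\delta(\Lambda)\le C\big(\Gamma^*(c\delta^3)+\ln(1/\delta)\big). \tag{5.5}$$
*One procedure of the form (4.4) attains the upper bound for all $\delta$.*

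In [3] the family depends on $\varepsilon$, and the normalized rest term must be $o(\varepsilon^{-\mathbf b})$ for all $\mathbf b>0$. There this is ensured by assuming $\iota=o(\varepsilon^{-\mathbf b})$. Theorem 5.4 gives the exact condition.

**Corollary 5.5.** *Let $\Lambda$ depend on $\varepsilon$ and satisfy (C2). Then $\varepsilon^{\mathbf b}\mathbf U_\delta(\Lambda)\to0$ for all $\mathbf b>0$ and $0<\delta\le1/32$ if and only if $\varepsilon^{\mathbf b}\Gamma^*(x)\to0$ for all $\mathbf b,x>0$.*

### 5.3 Adaptive robust efficiency

The efficiency proved in [3] is retained, and it holds for each noise law separately. For integer $k\ge1$ let
$$W^k_{\mathbf r}=\Big\{S:\sum_{j\ge0}a_{j,k}\theta_j^2\le\mathbf r\Big\},\qquad a_{j,k}=\sum_{i=0}^k\big(2\pi[(j+1)/2]\big)^{2i},$$
$$l_*(\mathbf r)=((2k+1)\mathbf r)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}.$$
Take $n=\lceil\hat\sigma^{-2}\rceil$. Let $\Lambda$ be the union over $k$ of the ordered families $\{((1-s\sqrt{a_{j,k}})_+)_{1\le j\le n}:s>0\}$. Use the penalty of Proposition 4.1(i) with $x_k=2\ln(k+1)$.

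**Corollary 5.6.** *For all $k$, $\mathbf r$ and every fixed $Q$, as $\varepsilon\to0$,*
$$\sigma^{-4k/(2k+1)}\sup_{S\in W^k_{\mathbf r}}\mathcal R_Q(\hat S_*,S)\to l_*(\mathbf r).$$
*If $\upsilon_\varepsilon\to\infty$, then also $\upsilon_\varepsilon^{2k/(2k+1)}\sup_{W^k_{\mathbf r}}\mathcal R^*_\varepsilon(\hat S_*,S)\to l_*(\mathbf r)$. No estimator has a smaller lower limit in either case.*

## 6 A Cramér–Rao inequality for data-dependent weights

For a density $p$ let $I(p)=\int|\nabla p|^2/p$. For fixed $\lambda$, the Cramér–Rao inequality gives $\int J(\lambda,x)p(x)\,dx+I(p)\ge0$. We extend this to weights that depend on $x$, starting in dimension one.

Let $Y$ have a positive $C^1$ density $p$ on $\mathbb R$ with $I(p)<\infty$, and put
$$L(x)=8-4\ln\mathbf P(|Y|\ge|x|).$$
Whatever $p$ is, $L(Y)$ has the law of $12+4\zeta_1$.

**Lemma 6.1.** *For all $u\ge0$, $\ 2u-u\,\mathbf E\min(uY^2,L(Y))\le I(p)$.*

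**Proof.** The case $u=0$ is trivial. Otherwise, replacing $Y$ by $\sqrt u\,Y$, we may take $u=1$. Let $f(x)=e^{-x^2/4}+\alpha$ with $\alpha>0$. Expanding $\int(p'/p-2f'/f)^2p\ge0$ and integrating by parts gives $I(p)\ge-4\mathbf E(f''/f)(Y)$.

Let $x_0$ be the smallest positive root of $x^2=L(x)$, with $x_0=\infty$ if there is none. Then $W(x):=\min(x^2,x_0^2)\le\min(x^2,L(x))$. Since $4f''=(x^2-2)e^{-x^2/4}$,
$$I(p)+\mathbf EW(Y)-2\ge\mathbf EG(Y),\qquad G(x)=\frac{(W(x)-x^2)e^{-x^2/4}+\alpha(W(x)-2)}{f(x)}.$$
For $|x|<x_0$ we have $G(x)\ge-2\alpha$, because $(2-x^2)e^{x^2/4}\le2$. If $x_0=\infty$, let $\alpha\to0$.

Otherwise take $\alpha=e^{-x_0^2/4}$. Then $x_0^2\ge8$ and $\mathbf P(|Y|\ge x_0)=e^2\alpha\ge\alpha$. For $|x|\ge x_0$ we have $(x^2-x_0^2)e^{-x^2/4}\le2\alpha$ and $f\le2\alpha$, so $G\ge2$. Hence $\mathbf EG(Y)\ge0$. ∎

For $s,v\in[0,1]$ put
$$Z_s(x)=\min\big((1-s)x^2,L(x)\big),\qquad m(s)=\mathbf EZ_s(Y),\qquad M(v,x)=-2\int_v^1\big(Z_s(x)-m(s)\big)ds.$$
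The function $m$ is continuous and nonincreasing, and $m(1)=0$. Let $b$ be the smallest $s\in[0,1]$ with $m(s)\le1$.

**Lemma 6.2.** *For all $v\in[0,1]$ and $x\in\mathbb R$,*
$$2(1-v)-(1-v)^2x^2\le I(p)-\frac{(v-b)^2}{64}+M(v,x). \tag{6.1}$$
*Moreover, for every function $f$ on a finite set $T\subset[0,1]$,*
$$\mathbf E\max_{v\in T}\big(f(v)+M(v,Y)\big)\le\mathbf E\max_{v\in T}\big(f(v)+32v\zeta_1\big). \tag{6.2}$$

**Proof.** The left side of (6.1) equals $2\int_v^1(1-(1-s)x^2)\,ds$. It is therefore at most $F(v)+M(v,x)$, where $F(v)=2\int_v^1(1-m(s))\,ds$. If $I(p)\ge3$, then (6.1) follows from $F\le2$. So assume $I(p)<3$.

For $v\le s<1$ we have $Z_s\ge Z_v\,(1-s)/(1-v)$. By Lemma 6.1,
$$F(v)\le2(1-v)-(1-v)m(v)\le I(p).$$

Next, $\sup p\le\frac12\int|p'|\le\frac12\sqrt{I(p)}<1$, so $\mathbf P(|Y|<1/4)\le1/2$. Suppose $m(s)\le2$. On the event $\{(1-s)Y^2\ge L(Y)\}$ we have $Z_s(Y)\ge8$, so this event has probability at most $1/4$. Hence, for $s'\ge s$,
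$$m(s)-m(s')\ge(s'-s)\,\mathbf EY^2\mathbf 1_{\{|Y|\ge1/4,\ (1-s)Y^2<L(Y)\}}\ge(s'-s)/64 .$$
This gives $1-m(s)\ge(s-b)/64$ for $s\ge b$. If $s<b$, then $m(b)=1$ and $m(s)-1\ge(b-s)/64$, the last bound being trivial when $m(s)>2$. Integration gives $F(v)\le F(b)-(v-b)^2/64$, which proves (6.1).

Let $A$ be an event of probability $q$, and let $h(q)=q\ln(1/q)$. Using $0\le Z_s\le L$, inequality (A.1) and $q(1-q)\le h(q)$, we get
$$\mathbf E\big(Z_s(Y)-m(s)\big)\mathbf 1_A\le(1-q)\,\mathbf EL(Y)\mathbf 1_A\le(1-q)\big(12q+4h(q)\big)\le16h(q).$$
Lemma A.1(i) now gives (6.2). ∎

**Proposition 6.3.** *If $P$ is admissible, then $e_*\ge0$.*

**Proof.** We reveal the coordinates in a random order, a device reminiscent of Montanari's pinning argument [14].

*Step 1: reduction.* The graph of $P$ is separable, so $V$ is a decreasing limit of minima over finite subsets of $\Lambda$. We may therefore assume that $\Lambda$ is finite.

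Take $f\in C_c^\infty$ with $\int f^2=1$. Let $p=(1-\alpha)f^2+\alpha\varphi_n$, where $0<\alpha<1$ and $\varphi_n$ is the standard normal density. By the Cauchy–Schwarz inequality, $I(p)\le4\int|\nabla f|^2+\alpha n$. It suffices to prove $\int Vp+I(p)\ge0$ and let $\alpha\to0$.

Let $Y$ have density $p$, and let $\ell=\ell(Y)$ attain the minimum in $V(Y)$. We must show that
$$D:=-\mathbf EJ(\ell,Y)-I(p)\le\mathbf l\,\mathbf EP(\ell).$$

*Step 2: conditioning.* For $j\notin A\subset\{1,\dots,n\}$, the conditional density of $Y_j$ given $Y_A$ is positive, smooth and has finite information. Lemma 6.2 provides a centre $b_{j,A}$, which is a function of $Y_A$, and a process $M_{j,A}(v)$, which is a function of $(Y_A,Y_j)$. The conditional score equals $\mathbf E(\partial_j\ln p(Y)\mid Y_A,Y_j)$. So the mean conditional information is at most $\mathbf E(\partial_j\ln p(Y))^2$.

Let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$, independent of $Y$. Put $A_j(t)=\{i\ne j:\tau_i<t\}$ and
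$$b(t)=(b_{j,A_j(t)})_{j\le n},\qquad \mathcal E(t)=\mathbf E|\ell-b(t)|^2 .$$
Summing (6.1) at $v=\ell_j$ and taking expectations gives
$$D+\frac{\mathcal E(t)}{64}\le\mathbf E\sum_{j}M_{j,A_j(t)}(\ell_j).$$
The set $A_j(t)$ does not involve $\tau_j$. Integration over $t\in[s,1]$ therefore yields
$$(1-s)D+\frac1{64}\int_s^1\mathcal E(t)\,dt\le\mathbf E\sum_{j:\tau_j>s}M_{j,A_j(\tau_j)}(\ell_j). \tag{6.3}$$

*Step 3: replacement.* Let $0<\kappa\le32$ and $F(\lambda)=\kappa|\lambda-b(s)|^2+2^{10}P(\lambda)/\kappa$. We claim that
$$\mathbf E\max_{\lambda\in\Lambda}\Big(\sum_{j:\tau_j>s}M_{j,A_j(\tau_j)}(\lambda_j)-F(\lambda)\Big)\le0. \tag{6.4}$$
Condition on $\tau$ and relabel so that $\tau_1<\dots<\tau_k<s<\tau_{k+1}<\dots<\tau_n$. Then $F$ depends only on $Y_1,\dots,Y_k$, and the $j$-th summand depends only on $Y_1,\dots,Y_j$.

Take $\zeta$ independent of $(Y,\tau)$. For $j=n,n-1,\dots,k+1$, apply (6.2) conditionally on $Y_1,\dots,Y_{j-1},\zeta_{j+1},\dots,\zeta_n$. Here $f(v)$ is the maximum of the other terms over $\{\lambda\in\Lambda:\lambda_j=v\}$. This replaces the $j$-th summand by $32\lambda_j\zeta_j$. By Jensen's inequality, adding the terms $32\lambda_j\zeta_j$ with $j\le k$ can only increase the expectation.

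Thus, with $t=\kappa/32$, the left side of (6.4) is at most
$$\frac{2^{10}}\kappa\,\mathbf E\max_{\lambda\in\Lambda}\big(t\langle\lambda,\zeta\rangle-t^2|\lambda-b(s)|^2-P(\lambda)\big).$$
This is nonpositive by (4.2), because $b(s)$ is independent of $\zeta$.

*Step 4: averaging.* Combine (6.3) and (6.4) with $\kappa=s/128$:
$$(1-s)D+\frac1{64}\int_s^1\mathcal E(t)\,dt\le\frac s{128}\,\mathcal E(s)+\frac{2^{17}}s\,\mathbf EP(\ell).$$
Multiply by $2s$ and integrate over $(0,1)$. Each side then contains the finite term $\frac1{64}\int_0^1s^2\mathcal E(s)\,ds$, which cancels. What remains is $D/3\le2^{18}\,\mathbf EP(\ell)$. ∎

## 7 Lower bound

In this section we prove (5.3). Passing to the closure changes none of the quantities involved, so let $\Lambda$ be closed. Write $d=|\Lambda|_*$.

Consider random pairs $(\ell,\vartheta)$, independent of $\eta$, with $\ell\in\Lambda$ and $\mathbf E|\vartheta|^2<\infty$. With $X=\vartheta+\eta$, put
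$$B=\sup_{(\ell,\vartheta)}\Big(\mathbf E|\vartheta-\mathbf E(\vartheta\mid X)|^2-(1+\delta)\,\mathbf ER(\ell,\vartheta)\Big).$$
Since $0\in\Lambda$, we have $0\le B\le n$.

Take $S=\sigma\sum_{j=1}^n\vartheta_j\phi_j$. Then $y$ is a function of $X$ and of processes independent of $(\ell,\vartheta,X)$. By (3.1), the left side of (5.3) is at least $\sigma^2B-2\varepsilon^2\varkappa_Q$. So it is enough to prove
$$\Gamma(\Lambda)\le CH,\qquad H:=B+\delta d+1. \tag{7.1}$$
Put $K=8\sqrt H$ and $r_0=5K$. We use the balls $\Lambda(b,r)$, the packing number $N(r)$ and the width $\omega(r)$ defined in Section A.2.

*Step 1: $\ln N(r)\le5K^2$ for $r\ge r_0$.* Suppose that some ball $\Lambda(b,r)$ contains more than $e^{5K^2}$ points at mutual distances above $r/2$. Multiply them by $t=K/r\le1/5$, and let $\ell$ be uniform on the resulting points of $\Lambda$.

Given $\ell$, let the $\vartheta_j$ be independent $\mathcal N(0,\ell_j/(1-\ell_j))$. Then $\mathbf E(\vartheta\mid X,\ell)=\ell X$ and $\mathbf ER(\ell,\vartheta)=\mathbf E\sum_j\ell_j\le d$. With $\hat\ell(X)=\mathbf E(\ell\mid X)$, this gives
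$$B+\delta d\ge\sum_j\mathbf EX_j^2\big(\ell_j-\hat\ell_j(X)\big)^2 .$$
Given $\ell$ and the other coordinates $X_{-j}$, the variable $X_j$ is centred normal with variance in $[1,2]$. Its density is therefore at least $\varphi_1/2$, and the $j$-th term is at least
$$\frac12\int x^2\varphi_1(x)\,\mathbf E\big(\ell_j-\hat\ell_j(x,X_{-j})\big)^2dx\ge\frac12\,\mathbf E\big(\ell_j-\hat\ell_j(X)\big)^2 .$$

For $u,a\in[1/2,1]$, the Kullback divergence of $\mathcal N(0,1/u)$ from $\mathcal N(0,1/a)$ is at most $(a-u)^2/(2au)\le2(a-u)^2$. Since $|\ell-tb|\le K$, the mutual information of $\ell$ and $X$ is at most $2K^2$. Fano's inequality gives
$$\mathbf P(|\ell-\hat\ell|\ge K/4)\ge1-\frac{2K^2+\ln2}{5K^2}\ge\frac12 .$$
Therefore $B+\delta d\ge K^2/64=H$, a contradiction.

*Step 2: large scales.* Lemma A.3(i) with $t=K/r$ gives
$$\omega(r)\le\omega(r/2)+10Kr\qquad(r\ge r_0). \tag{7.2}$$
By iteration, $\omega(r)\le\omega(r_0)+20Kr$ for all $r$. Lemma A.3(ii) then gives $\Gamma(\Lambda)\le\omega(r_0)+CH$.

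*Step 3: small weights.* Write
$$\lambda=\tfrac12\min(2\lambda,1)+(\lambda-\tfrac12)_+ .$$
By (C1), the map $\lambda\mapsto\min(2\lambda,1)$ sends each ball of $\Lambda$ of radius $r_0$ into a ball of $\Lambda$ of radius $2r_0$. Hence
$$\omega(r_0)\le\tfrac12\omega(2r_0)+\omega_+,\qquad \omega_+=\sup_{b\in\Lambda}\mathbf E\sup_{\lambda\in\Lambda(b,r_0)}\langle(\lambda-\tfrac12)_+,\zeta\rangle .$$
With (7.2) this gives $\omega(r_0)\le2\omega_++100K^2$. It remains to show that $\omega_+\le CH$.

Fix $b\in\Lambda$ and a finite set $T\subset\Lambda(b,r_0)$ containing $b$. Let $A=\{j:b_j\ge1/4\}$ and
$$W_1=\mathbf E\max_{\lambda\in T}\sum_{j\in A}(\lambda_j-\tfrac12)_+\zeta_j,\qquad W_2=\mathbf E\max_{\lambda\in T}\sum_{j\notin A}(\lambda_j-\tfrac12)_+\zeta_j .$$
It suffices to bound each of them by $CH$. Put $\beta=b/2$, $a=1-\beta$ and $u=1-\lambda/2$. For $\lambda\in T$,
$$\sum_j(a_j-u_j)^2/a_j\le r_0^2/2 .$$
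Let $g\sim\mathcal N(0,I_n)$ be independent of $\eta$.

*Step 4: a Gaussian prior bounds $W_1$.* Take $\vartheta_j=\sqrt{\beta_j/a_j}\,g_j$. The Bayes risk is $\mathbf ER(\beta,\vartheta)=\sum_j\beta_j\le d$. A direct computation gives
$$R(\beta,\vartheta)-R(\lambda/2,\vartheta)=\sum_j\frac{\beta_j}{a_j}(a_j^2-u_j^2)(g_j^2-1)-\sum_j\frac{(a_j-u_j)^2}{a_j}.$$
The coefficient of $g_j^2-1$ has derivative $\beta_ju_j/a_j$ with respect to $\lambda_j$. This derivative is nonnegative, and it is at least $1/16$ for $j\in A$.

Let $\ell$ minimize $R(\cdot,\vartheta)$ over $T/2\subset\Lambda$. Applying Lemma A.1(ii) to one coordinate at a time, we get
$$B\ge W_1/16-r_0^2/2-\delta d .$$
Hence $W_1\le CH$.

*Step 5: a sparse prior bounds $W_2$.* Let $m(\lambda)=\{j\notin A:\lambda_j>1/2\}$. Let $\hat\lambda$ maximize $\sum_{j\in m(\lambda)}g_j^2$ over $T$, with ties broken in a fixed order. Put
$$\ell=\hat\lambda/2,\qquad u=1-\ell,\qquad\nu=\tfrac14\,g\,\mathbf 1_{m(\hat\lambda)} .$$
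The variable $1+\zeta_j$ is distributed as the average of two independent copies of $g_j^2$. Therefore
$$W_2\le\tfrac12\,\mathbf E\max_{\lambda\in T}\sum_{j\in m(\lambda)}g_j^2=8\,\mathbf E|\nu|^2 .$$

Take $\vartheta=\nu+\vartheta^0$, where $\vartheta^0$ is independent of $g$ and has the Gaussian law of Step 4. Then $\mathbf E(\vartheta\mid X,g)=\beta X+a\nu$, and
$$\mathbf E|\vartheta-\mathbf E(\vartheta\mid X)|^2=\sum_j\beta_j+\mathbf E|a\nu|^2-\mathbf E|a\,\mathbf E(\nu\mid X)|^2,$$
$$\mathbf ER(\ell,\vartheta)\le\sum_j\beta_j+r_0^2/2+\mathbf E|u\nu|^2 .$$

We show that $\nu$ is hard to estimate. The set $m(\hat\lambda)$ depends only on the moduli $|g_j|$. Given these moduli, the signs of $g_j$ outside that set are symmetric and independent of $X$. Hence $\mathbf E(\nu\mid X)=\frac14\mathbf E(g\mid X)$.

The Kullback divergence of any law from $\mathcal N(0,I_n)$ is at least half the squared norm of its mean. So $\mathbf E|\mathbf E(g\mid X)|^2$ is at most twice the mutual information of $g$ and $X$. Given $g$, the $X_j$ are independent $\mathcal N(\nu_j,1/a_j)$, so that information is at most $\frac12\mathbf E|\nu|^2$. Thus
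$$\mathbf E|\mathbf E(\nu\mid X)|^2\le\mathbf E|\nu|^2/16 .$$

On $m(\hat\lambda)$ we have $a_j-u_j\ge1/8$ and $a_j+u_j\ge1$, so $a_j^2-u_j^2\ge1/8$. Since $\delta\le1/32$,
$$B\ge\Big(\frac18-\frac1{16}-\frac1{32}\Big)\mathbf E|\nu|^2-r_0^2-\delta d .$$
Hence $W_2\le CH$. This proves (7.1) and (5.3). ∎

By (3.1), the robust risk of every $\hat S_\lambda$ is attained at the law with $\varrho_1^2=\varsigma^*_\varepsilon$ and $\varrho_2=0$. Applying (5.3) to this law gives
$$\mathbf U_\delta(\Lambda)\ge c\,\Gamma(\Lambda)-\delta|\Lambda|_*-3. \tag{7.3}$$
Together with (5.2), this yields (5.4).

## 8 Upper bound

We prove Theorem 5.1. Let $\mathbf v=2\nabla\ln\psi$. By (4.3),
$$|\mathbf v|^2+2\operatorname{div}\mathbf v=4\Delta\psi/\psi=V-e_* .$$
As $\mathbf v(X)$ is not yet known to be integrable, we use the cutoff $\chi_k(x)=\min(1,(2-|x|/k)_+)$. Put $A_k=\mathbf E\chi_k^2(X)|\eta+\mathbf v(X)|^2$. Gaussian integration by parts gives
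$$A_k=\mathbf E\chi_k^2(X)\big(|\eta|^2+V(X)-e_*\big)+4\,\mathbf E\chi_k(X)\langle\nabla\chi_k(X),\mathbf v(X)\rangle .$$
The last term is at most $4(\sqrt{A_k}+\sqrt n)/k$ in modulus. So $(A_k)$ is bounded and that term tends to zero. Letting $k\to\infty$ and using Proposition 6.3, we obtain
$$\mathbf E|X+\mathbf v(X)-\vartheta|^2=n+\mathbf EV(X)-e_*\le\inf_{\lambda\in\Lambda}\big(R(\lambda,\vartheta)+\mathbf lP(\lambda)\big).$$
Multiply by $\sigma^2$ and add $\varepsilon^2\varkappa_Q+\sum_{j>n}\theta_j^2$. By (3.1), this is (5.1). Taking the supremum over $Q$ gives (5.2). ∎

## 9 Proofs

### 9.1 Proof of Proposition 4.1

(i) Fix $t$ and $b$, and let $Z_m=\sup_{\Lambda_m}(t\langle\lambda-b,\zeta\rangle-t^2|\lambda-b|^2)$. Apply Lemma A.2 to the vectors $x=t(\lambda-b)/6$ with $f(x)=|x|^2$. Since $11/72\le1/6$, we get $\mathbf Ee^{Z_m/6}\le e^{\Gamma(\Lambda_m)}$. By Jensen's inequality,
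$$\mathbf E\sup_m\big(Z_m-6\Gamma(\Lambda_m)-6x_m\big)\le6\ln\sum_me^{-x_m}\le0 .$$
Singletons have $\Gamma=0$, which gives the bound for finite families.

(ii) Replacing $b$ by its projection on the affine space can only increase the expectation in (4.1). The supremum is then at most $|\zeta'|^2/4$, where $\zeta'$ is the projection of $\zeta$ on a $k$-dimensional subspace. Finally, $\mathbf E|\zeta'|^2=k$.

(iii) We may take $\Lambda$ closed. If $b\le\lambda\le\lambda'$ or $b\ge\lambda\ge\lambda'$, then $|\lambda'-\lambda|^2\le|\lambda'-b|^2-|\lambda-b|^2$. Hence $N(r)\le8$. Lemma A.3(i) with $t=1/(5r)$ gives $\omega(r)\le\omega(r/2)+12r$. Since $\omega(0+)=0$, we get $\omega(r)\le24r$, and Lemma A.3(ii) applies. ∎

### 9.2 Proof of Proposition 5.2

Let $\Lambda$ consist of the weights with $\lambda_{2i-1}=\frac12+x_i$ and $\lambda_{2i}=\frac12-x_i$, where $|x_i|\le1/n$. Then $\Gamma(\Lambda)\le\mathbf E|\zeta_1|\le1$.

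Take the prior $\vartheta_j=K+g_j$, with independent standard normal $g_j$, so that $\mathbf E(\vartheta\mid y)=(X+K)/2$. We compare the gains over the constant weight $1/2$ on one pair of coordinates as $K\to\infty$.

A data-driven $x$ gains
$$\mathbf E\big(Kx(X_1-X_2)-x^2(X_1^2+X_2^2)\big)\le\mathbf E\frac{K^2(X_1-X_2)^2}{4(X_1^2+X_2^2)}\longrightarrow\frac12 .$$
The passage to the limit is justified because the fraction is always at most $K^2/2$, and is at most $(X_1-X_2)^2$ when $X_1\ge K/2$.

The oracle gains
$$\max_{|x|\le1/n}\big(x(\vartheta_1^2-\vartheta_2^2)-x^2(\vartheta_1^2+\vartheta_2^2+2)\big).$$
This is nonnegative and tends to $(g_1-g_2)^2/2$, whose mean is $1$. Fatou's lemma and summation over the $n/2$ pairs finish the proof. ∎

### 9.3 Proof of Theorem 5.4

Each $\Lambda_d$ satisfies (C1), and $\mathbf U_\delta(\Lambda)\ge\mathbf U_\delta(\Lambda_d)$. So (7.3) gives the lower bound.

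For the upper bound take $P(\lambda)=6\Gamma(\Lambda_d)+12\ln(d+2)$ with $d=\#(\lambda)$. This penalty is admissible by Proposition 4.1(i).

Given $\lambda\in\Lambda$, put $v=\delta/8$, $\tilde\lambda=(\lambda-v)_+/(1-v)$ and $d=\#(\tilde\lambda)$. By (C2), $\tilde\lambda\in\Lambda$. Moreover,
$$\tilde\lambda\le\lambda,\qquad1-\tilde\lambda\le\frac{1-\lambda}{1-v},\qquad v^2d\le|\lambda|^2\le R(\lambda,\vartheta).$$
Since $(1-v)^{-2}\le1+\delta/2$, it follows that
$$R(\tilde\lambda,\vartheta)+\mathbf lP(\tilde\lambda)\le(1+\delta)R(\lambda,\vartheta)+\Big(6\mathbf l\,\Gamma(\Lambda_d)-\frac{\delta^3d}{256}\Big)+\Big(12\mathbf l\ln(d+2)-\frac{\delta^3d}{256}\Big).$$
The first bracket is at most $C\Gamma^*(c\delta^3)$ and the second is at most $C\ln(1/\delta)$. Apply (5.1) and take the supremum over $Q$. ∎

### 9.4 Proof of Corollary 5.6

By Pinsker's theorem [16], the minimax risk over $W^k_{\mathbf r}$ in Gaussian white noise of level $\sigma\to0$ is $(l_*(\mathbf r)+o(1))\sigma^{4k/(2k+1)}$. It is attained asymptotically by weights $(1-s\sqrt{a_{j,k}})_+$ with $O(\sigma^{-2/(2k+1)})$ nonzero terms. For small $\sigma$ these weights belong to $\Lambda$. Theorem 5.1 and Proposition 4.1 give
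$$\sup_{S\in W^k_{\mathbf r}}\mathcal R_Q(\hat S_*,S)\le(l_*(\mathbf r)+o(1))\sigma^{4k/(2k+1)}+C\varepsilon^2\varkappa_Q\ln(k+1),$$
where $o(1)$ depends on $Q$ only through $\sigma$. This gives both upper limits.

Adding an independent jump process cannot lower the minimax risk. This gives the lower limit for fixed $Q$. For the robust risk take $\varrho_1^2=\varsigma^*_\varepsilon$ and $\varrho_2=0$. ∎

## Appendix

### A.1 Comparison of multipliers

Recall that $h(q)=q\ln(1/q)$. For every event $A$,
$$\mathbf E\zeta_1\mathbf 1_A\le h(\mathbf P(A)). \tag{A.1}$$
Indeed, the events $\{\zeta_1>x\}$ are extremal, and for them equality holds. The next lemma is a one-sided variant of the contraction principle [9].

**Lemma A.1.** *Let $f$ be a function on a finite set $T\subset[0,1]$.*

(i) *Let $M(v)=M(0)+\int_0^v\dot M(s)\,ds$ be a random function with $\mathbf EM(0)=0$ and $\int_0^1\mathbf E|\dot M(s)|\,ds<\infty$. Suppose $\mathbf E\dot M(s)\mathbf 1_A\le Kh(\mathbf P(A))$ for all $s$ and all events $A$. Then*
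$$\mathbf E\max_T\big(f(v)+M(v)\big)\le\mathbf E\max_T\big(f(v)+Kv\zeta_1\big).$$

(ii) *Let $\Phi,\Psi$ be Lipschitz functions with $0\le\Phi'\le\Psi'$, and let $g\sim\mathcal N(0,1)$. Then*
$$\mathbf E\max_T\big(f(v)+\Phi(v)\zeta_1\big)\le\mathbf E\max_T\big(f(v)+\Psi(v)(g^2-1)\big).$$

**Proof.** In each case let $\ell$ be a maximizer on the left, and let $q_s=\mathbf P(\ell>s)$.

(i) The left side is at most $\mathbf Ef(\ell)+K\int_0^1h(q_s)\,ds$. Let $\ell'$ be a nondecreasing function of $\zeta_1$ with the law of $\ell$. By the case of equality in (A.1), this bound equals $\mathbf E(f(\ell')+K\ell'\zeta_1)$.

(ii) By (A.1), the left side is at most $\mathbf Ef(\ell)+\int_0^1\Phi'(s)h(q_s)\,ds$. Let $q=\mathbf P(|g|>x)$. The hazard rate of $|g|$ is increasing, so $\ln(1/q)\le2x\varphi_1(x)/q$. Hence
$$\mathbf E(g^2-1)\mathbf 1_{\{|g|>x\}}=2x\varphi_1(x)\ge h(q).$$
Let $\ell'$ be a nondecreasing function of $|g|$ with the law of $\ell$. Then $\mathbf E\Psi(\ell')(g^2-1)\ge\int_0^1\Psi'(s)h(q_s)\,ds$, which gives the claim. ∎

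### A.2 Deviations and local widths

Let $\mathsf w(s)=s^2/18$ for $|s|\le2$ and $\mathsf w(s)=2(|s|-1)/9$ otherwise. Maurey [13, Lemma 1 and the Proposition in Section II] proved that, for every measurable $F$,
$$\mathbf E\exp\inf_z\Big(F(\zeta-z)+\sum_j\mathsf w(z_j)\Big)\cdot\mathbf Ee^{-F(\zeta)}\le1 .$$

**Lemma A.2.** *If $T\subset[-2/9,2/9]^n$ and $f\ge0$, then*
$$\ln\mathbf E\exp\sup_{x\in T}\big(\langle x,\zeta\rangle-f(x)-\tfrac92|x|^2\big)\le\mathbf E\sup_{x\in T}\big(\langle x,\zeta\rangle-f(x)\big).$$

**Proof.** Take $F(z)=\sup_T(\langle x,z\rangle-f(x))$ in Maurey's inequality. Use $x_jz_j-\mathsf w(z_j)\le\frac92x_j^2$ and $\mathbf Ee^{-F}\ge e^{-\mathbf EF}$. ∎

For closed $\Lambda$ and $b\in\Lambda$ put
$$\Lambda(b,r)=\{\lambda\in\Lambda:|\lambda-b|\le r\},\qquad\omega(r)=\sup_{b\in\Lambda}\mathbf E\sup_{\lambda\in\Lambda(b,r)}\langle\lambda,\zeta\rangle .$$
Let $N(r)$ be the largest number of points of a ball $\Lambda(b,r)$ at mutual distances above $r/2$. Its logarithm is the local entropy of Le Cam and Birgé.

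**Lemma A.3.**

(i) *If $t>0$ and $t\min(r,1)\le2/9$, then $\omega(r)\le\omega(r/2)+\frac92tr^2+t^{-1}\ln N(r)$.*

(ii) *If $\omega(r)\le a+Kr$ for all $r>0$, with $a\ge0$ and $K\ge1$, then $\Gamma(\Lambda)\le a+150K^2$.*

**Proof.** For $T\subset\Lambda(b,r)$ and $t$ as in (i), Lemma A.2 gives
$$\mathbf E\exp\Big(t\sup_T\langle\lambda-b,\zeta\rangle\Big)\le\exp\Big(t\,\mathbf E\sup_T\langle\lambda,\zeta\rangle+\tfrac92t^2r^2\Big). \tag{A.2}$$

(i) Cover $\Lambda(b,r)$ by at most $N(r)$ balls of radius $r/2$. Sum (A.2) over their intersections with $\Lambda(b,r)$ and apply Jensen's inequality.

(ii) The hypothesis passes to $t\Lambda$ for $t\le1$, so it suffices to treat $t=1$ in (4.1). Let $b'$ be a point of $\Lambda$ nearest to $b$. Then $|\lambda-b|\ge|\lambda-b'|/2$ on $\Lambda$.

Split $\Lambda$ into the shells $(k-1)K\le|\lambda-b'|\le kK$, $k\ge1$, and use (A.2) with parameter $1/36$. The expectation in (4.1) is at most
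$$36\ln\sum_{k\ge1}\exp\frac{a+K^2\big(k+k^2/8-(k-1)^2/4\big)}{36}.$$
Since $k+k^2/8-(k-1)^2/4\le13-k$, this is at most $a+13K^2+36\ln36\le a+150K^2$. ∎

## References

1. P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46 (2018), 30–59.
2. P. C. Bellec, D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.
3. S. Beltaief, O. Chernoyarov, S. Pergamenchtchikov. Model selection for the robust efficient signal processing observed with small Lévy noise. arXiv:1611.07378.
4. R. Beran, L. Dümbgen. Modulation of estimators and confidence sets. *Ann. Statist.* 26 (1998), 1826–1856.
5. P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9 (1981), 1301–1309.
6. A. S. Dalalyan, J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40 (2012), 2327–2355.
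7. S. Ghosh, N. Ignatiadis, F. Koehler, A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.
8. A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22 (1994), 835–866.
9. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
10. G. Leung, A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52 (2006), 3396–3410.
11. T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*, 2015.
12. E. Mariucci. Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise. arXiv:1405.0480.
13. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1 (1991), 188–197.
14. A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecomm.* 19 (2008), 385–403.
15. J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
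16. M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980), 120–133.
17. B. Simon. Schrödinger semigroups. *Bull. Amer. Math. Soc.* 7 (1982), 447–526.
18. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9 (1981), 1135–1151.
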